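# Tight Guarantees for Policy Design on Two-sided Platforms with Participation Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

On a two-sided platform, exposure attracts providers, providers raise content quality, and quality attracts the viewers who supply exposure. Kiyohara, Yao, and Dean (2025) modeled this loop and proposed a look-ahead heuristic, leaving open what an efficient policy can guarantee. We show that the answer is governed by the *loop elasticity* $\rho$, the product of the elasticities of the three responses. For every $\rho<1$, a static policy computable in polynomial time attains a $1-\rho-\epsilon$ fraction of the long-run viewer population of the best time-varying policy, while attaining $1-\rho+\epsilon$ is NP-hard. For social welfare, the best polynomial-time ratio against the optimal static policy is $\Theta((1-\rho)^{1+\alpha})$ unless P = NP, where $\alpha$ is the elasticity of quality with respect to exposure. A static policy also attains a constant fraction of the welfare of every time-varying policy. These ratios do not depend on the number of groups, their reaction speeds, or their positive initial sizes. In contrast, the myopic-greedy, uniform, and look-ahead policies, and all their mixtures, can lose an unbounded factor.

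## 1 Introduction

A recommender system determines both what today's viewers see and who will be on the platform tomorrow. Providers who receive exposure produce more, a larger pool of content contains better items, and better items retain more viewers. The exposure that the platform can hand out is therefore a result of its own policy.

**Example 1 (Video recommendation).** Suppose that the supply in a genre grows like the square root of its exposure, quality grows like the cube root of supply, and viewing grows like satisfaction to the power $0.6$. Then 1% more exposure eventually returns about 0.1% more viewing.

**Example 2 (Job matching).** A large applicant category may gain little from a platform, yet attract employers who are very valuable to a small category. A policy that weighs each category only by its own satisfaction overlooks this contribution.

Kiyohara et al. (2025) formalized these "population effects" and asked how a platform can "grow the pie". They showed that myopic recommendation can fail, and proposed a look-ahead policy that does well in experiments. Their optimality result concerns linear, homogeneous responses and $\epsilon$-greedy policies. To our knowledge, no approximation guarantee is known for the general model. The nearest two-sided result is negative: when both sides leave at hard thresholds, no constant-factor approximation exists unless P = NP (Huttenlocher et al., 2023).

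**We determine how well long-run policy design can be approximated when participation responds gradually.** The key parameter is the loop elasticity $\rho$, which equals $0.1$ in Example 1. On all platforms with those elasticity bounds, an efficient algorithm secures essentially 90% of the largest possible audience, and securing 91% is NP-hard.

The main results are the following.

- The approximation threshold for the long-run audience is exactly $1-\rho$. It is reached, against all time-varying policies, by showing each viewer group one fixed provider group (Theorems 1 and 4).
- The threshold for welfare against the best static policy is $\Theta((1-\rho)^{1+\alpha})$ (Theorems 2 and 4).
- A static exposure-guaranteeing policy is within a constant factor of every time-varying policy in welfare (Theorem 3).
- No mixture of the previously studied policies has a constant guarantee (Proposition 1).

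## 2 Viewer-provider systems with bounded elasticity

We use the model of Kiyohara et al. (2025), with $K$ viewer groups and $L$ provider groups.

1. (Populations) At time $t$, viewer group $k$ has size $\lambda_{t,k}$ and provider group $l$ has size $\mu_{t,l}$. All initial sizes are positive.
2. (Policy) The platform picks a row-stochastic $K\times L$ matrix $\pi_t$. A policy is *static* if $\pi_t$ does not depend on $t$.
3. (Payoffs) Let $q_{k,l}(\mu)=b_{k,l}+f_{k,l}(\mu)$ be the base utility plus the population effect. Satisfaction and exposure are
$$s_{t,k}=\sum_l\pi_{t,k,l}\,q_{k,l}(\mu_{t,l}),\qquad e_{t,l}=\sum_k\pi_{t,k,l}\,\lambda_{t,k}.$$
4. (Objectives) The *audience* is $N_t=\sum_k\lambda_{t,k}$ and the *welfare* is $R_t=\sum_k\lambda_{t,k}s_{t,k}$.

Write $N(\pi)=\limsup_T\frac1T\sum_{t<T}N_t$, and define $R(\pi)$ likewise. Let $N^{\rm stat},R^{\rm stat}$ be the suprema over static policies, and $N^{\rm dyn},R^{\rm dyn}$ the suprema over all sequences $(\pi_t)$. The latter cover every adaptive policy.

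### 2.1 Dynamics and "loop elasticity"

Populations move toward reference levels at arbitrary rates $\eta_k,\eta'_l\in(0,1]$:
$$\lambda_{t+1,k}=(1-\eta_k)\lambda_{t,k}+\eta_k\bar\lambda_k(s_{t,k}),\qquad \mu_{t+1,l}=(1-\eta_l')\mu_{t,l}+\eta_l'\bar\mu_l(e_{t,l}).$$

The curves $q_{k,l},\bar\mu_l,\bar\lambda_k$ are nonnegative, continuous, and nondecreasing on $[0,\infty)$. A curve $h$ has *elasticity at most $a$* if
$$h(cx)\ge c^ah(x)\qquad\text{for all }x\ge0,\ c\in(0,1].$$
For positive differentiable $h$, this says $xh'(x)/h(x)\le a$. The class contains $x^a$ and the constants, and is closed under positive scaling, sums, minima, and maxima. It therefore allows saturation and cross-over between providers.

**Assumption 1.** Every $q_{k,l}$ has elasticity at most $\alpha_1>0$. Every $\bar\mu_l$ is concave and has elasticity at most $\alpha_2\in(0,1]$. Every $\bar\lambda_k$ has elasticity at most $\beta>0$. The *loop elasticity* $\rho:=\alpha_1\alpha_2\beta$ is less than $1$.

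This assumption is in force throughout. The curves may otherwise differ arbitrarily across groups. We abbreviate
$$\alpha=\alpha_1\alpha_2,\qquad \tau=1-\rho,\qquad \gamma=\alpha+\rho,\qquad p=1+\alpha=\gamma+\tau.$$

Our algorithms are deterministic. They evaluate the curves, but need neither the rates nor the initial state. We treat evaluations and arithmetic as exact. Polynomial time means polynomial in $K$, $L$, $1/\tau$, the bit length of the values, and the reciprocal of the parameter $\epsilon$ or $\phi$ below.

### 2.2 Exposure-budget interpretation

Suppose that provider group $l$ is held at exposure $x$ and viewer group $k$ sees only $l$. The satisfaction, population, and welfare of group $k$ then approach
$$g_{k,l}(x)=q_{k,l}(\bar\mu_l(x)),\qquad v_{k,l}(x)=\bar\lambda_k(g_{k,l}(x)),\qquad u_{k,l}(x)=v_{k,l}(x)g_{k,l}(x).$$
Their elasticities are at most $\alpha$, $\rho$, and $\gamma$, respectively. For $e\in\mathbb R_{\ge0}^L$, define
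$$|e|=\sum_le_l,\qquad P(e)=\sum_k\max_lv_{k,l}(e_l),\qquad U(e)=\sum_k\max_lu_{k,l}(e_l).$$
Both maxima are attained at a *favorite* of $k$, meaning a maximizer of $g_{k,l}(e_l)$. We view $|e|$ as the attention that $e$ consumes and $P(e)$ as the most attention it can produce. For $w\in(0,1]$,
$$P(we)\ge w^\rho P(e)\ge wP(e),\qquad U(we)\ge w^\gamma U(e)\ge w^pU(e).\tag{1}$$

## 3 Stability and sub-optimality

All proofs are in Appendix A.

### 3.1 Stability

***Where does a static policy lead?*** For a static policy $\pi$, put
$$s_k(e)=\sum_l\pi_{k,l}g_{k,l}(e_l),\qquad F_\pi(e)_l=\sum_k\pi_{k,l}\bar\lambda_k(s_k(e)).$$
Call $e$ *sustainable* under $\pi$ if $e\le F_\pi(e)$ coordinatewise.

**Lemma 1 (Sustainable exposure is reached).** *Populations stay bounded under every policy. Under a static policy $\pi$, the dynamics converge. The limiting exposure $e^\pi$ is a fixed point of $F_\pi$ and is the greatest sustainable vector.*

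Thus any sustainable $e$ certifies $N(\pi)\ge|e|$ and $R(\pi)\ge\sum_k\bar\lambda_k(s_k(e))s_k(e)$. In the other direction,
$$|e^\pi|=N(\pi)\le P(e^\pi),\qquad R(\pi)\le U(e^\pi).\tag{2}$$

### 3.2 Sub-optimality

***How large can the optimum be, and do existing policies come close?*** A single affine bound on $P$ limits every time-varying policy.

**Lemma 2 (Audience certificate).** *If $0\le a<1$ and $P(e)\le A+a|e|$ for all $e$, then $N^{\rm dyn}\le A/(1-a)$.*

The myopic-greedy policy sends group $k$ to a maximizer of $q_{k,l}(\mu_{t,l})$. The look-ahead policy of Kiyohara et al. (2025) chooses $\pi_t$ to maximize
$$\sum_k\bar\lambda_k(s_{t,k})\max_lg_{k,l}(e_{t,l}).$$

**Proposition 1 (Unbounded loss).** *For all $\alpha_1,\alpha_2,\beta$ as in Assumption 1 and all $\epsilon>0$, there are an instance with $K=2$ and an initial state with the following property. If every $\pi_t$ is a convex combination of the myopic-greedy, uniform, and look-ahead policies, then $N(\pi)\le\epsilon N^{\rm stat}$ and $R(\pi)\le\epsilon R^{\rm stat}$.*

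This holds even when the look-ahead objective is maximized exactly. As in Example 2, that objective misses the exposure that new viewers would later supply.

## 4 Optimizing the long-term audience and welfare

### 4.1 Growing the pie

***What fraction of the best audience can be guaranteed?***

**Theorem 1 (Audience).** *For every $\epsilon\in(0,1-\rho)$, one can compute in polynomial time a static policy $\pi\in\{0,1\}^{K\times L}$ with*
$$N(\pi)\ge(1-\rho-\epsilon)\,N^{\rm dyn}.$$

A *community* $c=(l_c,x_c,S_c)$ consists of a provider group, an exposure level from a geometric grid, and a nonempty set of viewer groups. Its population and welfare are
$$n_c=\sum_{k\in S_c}v_{k,l_c}(x_c),\qquad u_c=\sum_{k\in S_c}u_{k,l_c}(x_c).$$
A *packing* is a family of weights $y_c\ge0$ with $\sum_{c:k\in S_c}y_c\le1$ for every $k$. The algorithm **charges the price $\rho$ for each unit of exposure** and solves the linear program
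$$\Lambda=\max_{y\text{ packing}}\ \sum_cy_c(n_c-\rho x_c).\tag{3}$$
Up to discretization, $P(e)\le\Lambda+\rho|e|$, so no policy has an audience above $\Lambda/(1-\rho)$.

Two obstacles separate (3) from a policy. Its communities overlap, and a community that loses members no longer supplies the exposure it was promised, which drives away more members. The next lemma handles both.

**Lemma 3 (Convex rounding).** *Let $y$ be a packing. For each $c$ in its support, let $\omega_{c,k}\ge0$ for $k\in S_c$, and let $\Psi_c$ be convex and nondecreasing with $\Psi_c(0)=0$. Let $\Psi'_c$ be the left derivative, with $\Psi'_c(0)=0$. One can find in polynomial time communities $c_i$ in the support and disjoint sets $T_i\subseteq S_{c_i}$ such that, with $r_i=\sum_{k\in T_i}\omega_{c_i,k}$,*
$$\sum_ir_i\Psi'_{c_i}(r_i)\ \ge\ \sum_cy_c\Psi_c\Big(\sum_{k\in S_c}\omega_{c,k}\Big).$$

A community whose members would supply exposure $rx$ at level $x$ sustains, on its own, at least $x\min\{r,r^{1/\tau}\}$. This equals $x\,r\Psi'(r)$ for the convex function
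$$\Psi(r)=\begin{cases}\tau r^{1/\tau},&r\le1,\\ r-\rho,&r\ge1.\end{cases}\tag{4}$$
Since $\Psi(r)\ge r-\rho$ everywhere, rounding produces an audience of at least $\Lambda$. No further factor is lost.

### 4.2 Subsidizing providers

***What can be guaranteed for welfare?*** A valuable provider group may be unable to live on its own viewers, so the platform must generate spare attention elsewhere. We first use the benchmark of Kiyohara et al. (2025), the best static policy.

**Theorem 2 (Welfare).** *One can compute in polynomial time a static policy with*
$$R(\pi)\ge\frac18\left(\frac{1-\rho}{76(1+\beta)}\right)^{1+\alpha}R^{\rm stat}.$$

The algorithm selects valuable communities with a small total exposure deficit. It adds communities whose surplus covers that deficit, and diverts part of their traffic.

### 4.3 Competing with time-varying policies

***Can a platform gain much more welfare by rotating its exposure?*** Groups react at different speeds, so a policy could time their peaks to coincide. The gain from doing so is bounded independently of the speeds and of $K$ and $L$.

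Call a static policy *$\phi$-greedy* if it shows each viewer group a designated provider group with probability $1-\phi$, and otherwise draws from one distribution shared by all viewers.

**Theorem 3 (Welfare against all policies).** *For every $\phi\in(0,1)$, one can compute in polynomial time a $\phi$-greedy policy with*
$$R(\pi)\ge(1-\phi)^{2+\beta}\left(\frac{\phi(1-\phi)^{1+\beta}}{12(1+p^2)(1+\ln(1/\phi))}\right)^{\gamma/\tau}R^{\rm dyn}.$$

For fixed $\beta$ and $\phi=\alpha\to0$, the ratio is $1-O(\alpha\log(1/\alpha))$. This supports the case for guaranteed exposure made by Kiyohara et al. (2025), provided that the shared distribution is fitted to the instance.

## 5 Can the guarantees be improved?

**Theorem 4 (Hardness).** *Fix rational $\alpha_1,\alpha_2,\beta$ as in Assumption 1, and fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm can do either of the following on all instances.*

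1. *Return a static policy with $N(\pi)\ge(1-\rho+\epsilon)N^{\rm stat}$, or approximate the value $N^{\rm dyn}$ within the factor $1-\rho+\epsilon$.*
2. *Return a static policy with $R(\pi)\ge2\big(8(1+\beta)(1-\rho)\big)^{1+\alpha}R^{\rm stat}$.*

So Theorem 1 is sharp. Theorem 2 is sharp up to a factor that depends only on upper bounds for $\alpha$ and $\beta$, and this factor is an absolute constant when $\alpha,\beta\le1$.

The condition $\rho<1$ is also the right boundary. For $\alpha_1=\alpha_2=1$ and $\beta\uparrow1$, all curves in the hard instances are concave and both ratios tend to zero. **Concavity alone therefore permits no constant-factor approximation**, unless P = NP.

## 6 Related work

**Population shifts.** The dynamics and the look-ahead policy are due to Kiyohara et al. (2025). Mladenov et al. (2020) treat fixed viewers and providers with viability thresholds, using submodularity. Huttenlocher et al. (2023) prove inapproximability when both sides have thresholds. Thresholds have infinite elasticity, whereas our hardness holds for concave curves. Wang et al. (2026) characterize the optimal allocation of a fixed amount of traffic among growing creators, and De Pasquale et al. (2026) discuss creator feedback from a control perspective.

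**Positive externalities.** Blumrosen and Dobzinski (2006) and Bhalgat et al. (2012) approximate welfare when agents benefit from sharing a resource. Their populations are fixed. Here a rounding loss shrinks the population and is then amplified around the loop.

**Techniques.** Program (3) is a facility-location relaxation in the style of Cornuéjols et al. (1977). Lemma 3 derandomizes a first-come assignment like that of Kleinberg and Tardos (2002), using a convex potential to account for feedback. Lemma 1 is a standard argument for monotone subhomogeneous maps (Krasnosel'skii, 1964). Theorem 3 uses the budgeted greedy analysis of Khuller et al. (1999) and the maximal inequality of Hardy and Littlewood (1930). Our reductions start from the coverage hardness of Feige (1998), in the form proved by Ezra et al. (2024); see also Feige et al. (2004).

## 7 Conclusion

The loop elasticity determines what efficient policy design can achieve under population effects. The threshold is $1-\rho$ for the audience and of order $(1-\rho)^{1+\alpha}$ for welfare against static policies. We have not determined the exact welfare constant, or the best dependence on $\rho$ in Theorem 3. Our guarantees concern long-run averages with known curves, so finite horizons and learning also remain open.

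## Impact Statement

This work is theoretical. Its objectives are aggregates, and the resulting policies may serve some groups poorly or divert their attention to support others. A deployment should add protections for individual groups.

## A Omitted proofs

We write $x^+=\max\{x,0\}$, $\mathbf 1_l$ for the $l$-th unit vector, and $\vee$ for the coordinatewise maximum. Elasticity at most $a$ also gives $h(Cx)\le C^ah(x)$ for $C\ge1$.

### A.1 Proof of Lemma 1

**Boundedness.** Let $m=1+\max_l\bar\mu_l(K)$ and $C\ge1$. Consider the region where all $\lambda_k\le C$ and all $\mu_l\le C^{\alpha_2}m$. There, under any policy,
$$\bar\mu_l(e_l)\le C^{\alpha_2}m,\qquad \bar\lambda_k(s_k)\le C^\rho\,\bar\lambda_k\big(\max_lq_{k,l}(m)\big).$$
Since $\rho<1$, for large $C$ the region is invariant and contains the initial state.

**Convergence.** Fix a static $\pi$. The map $F=F_\pi$ is continuous and monotone, and $F(ce)\ge c^\rho F(e)$ for $c\in(0,1]$. Let $\underline e$ and $\overline e$ be the coordinatewise lower and upper limits of $e_t$. Passing these limits through the two update rules gives
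$$\underline e\ge F(\underline e),\qquad \overline e\le F(\overline e).$$

Let $z$ be sustainable. For small $c\in(0,1]$, the initial state lies in the region
$$\lambda_k\ge c\,\bar\lambda_k(s_k(z))\ \ \forall k,\qquad \mu_l\ge c^{\alpha_2}\bar\mu_l(z_l)\ \ \forall l.$$
In this region exposure is at least $cF(z)\ge cz$, and satisfaction is at least $c^\alpha s_k(z)$. The reference levels are then at least $c^{\alpha_2}\bar\mu_l(z_l)$ and $c^\rho\bar\lambda_k(s_k(z))$, so the region is invariant. Hence $\underline e\ge cz$.

Iterating $\underline e\ge F(\underline e)$ gives $\underline e\ge c^{\rho^j}z$ for all $j$, and so $\underline e\ge z$. Taking $z=\overline e$ proves that $e_t$ converges to a fixed point, which dominates every sustainable vector. The populations then converge by the update rules. ∎

### A.2 Proof of Lemma 2

For a nonnegative sequence $x$, define
$$(\mathsf S_\eta x)_t=\sum_{j<t}\eta(1-\eta)^{t-1-j}x_j.$$
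This kernel has row and column sums at most $1$.

Fix any sequence of policies. Put $\tilde e_{t,l}=(\mathsf S_{\eta'_l}e_{\cdot,l})_t$ and $\nu_{t,k}=\bar\lambda_k(s_{t,k})$. Unroll the provider update and apply Jensen's inequality, placing the missing weight at exposure $0$. This gives $\mu_{t,l}\le\bar\mu_l(\tilde e_{t,l})+o(1)$ as $t\to\infty$.

By boundedness and uniform continuity, $s_{t,k}\le\max_lg_{k,l}(\tilde e_{t,l})+o(1)$. Unrolling the viewer update as well, we obtain
$$\lambda_{t,k}=(\mathsf S_{\eta_k}\nu_{\cdot,k})_t+o(1),\qquad \sum_k\nu_{t,k}\le P(\tilde e_t)+o(1),\qquad \sum_k\nu_{t,k}s_{t,k}\le U(\tilde e_t)+o(1).\tag{5}$$
Since $|e_t|=N_t$, we have $\sum_{t<T}|\tilde e_t|\le\sum_{t<T}N_t$. Therefore
$$\sum_{t<T}N_t\le\sum_{t<T}P(\tilde e_t)+o(T)\le AT+a\sum_{t<T}N_t+o(T).$$
Rearranging proves the lemma. ∎

### A.3 Proof of Proposition 1

Take all rates equal to $1/2$ and $\bar\mu_l(x)=x^{\alpha_2}$. Let $\bar\lambda_1\equiv1$ and $\bar\lambda_2(s)=s^\beta$. The only nonzero utilities are
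$$q_{1,1}(\mu)=H\mu^{\alpha_1},\qquad q_{2,2}(\mu)=Q\mu^{\alpha_1},\qquad q_{2,3}\equiv1.$$
Given $Q\ge1$, put $\xi=(2Q)^{-1/\alpha}$ and take $L\ge2/\xi$. Choose $H\ge1$ with
$$H\min_{1\le n\le2}\big(n^\alpha-(n-\xi)^\alpha\big)>2^\alpha Q.$$

Start at a positive state in the region $\lambda_1=1$, $\lambda_2\le1$, $\mu_1\le2^{\alpha_2}$, $\mu_2\le\xi^{\alpha_2}$. In this region $q_{2,2}\le1/2$, so $s_2\le1$. Each of the three policies gives $e_2\le\xi$:

- The myopic-greedy policy gives $e_2=0$.
- The uniform policy gives $e_2\le2/L$.
- The look-ahead objective is $He_1^\alpha$ plus a term in $[0,2^\alpha Q]$. By the choice of $H$, any matrix with $e_2>\xi$ is worse than sending everyone to provider group 1.

The region is therefore invariant under all mixtures, which gives $N_t\le2$ and $R_t\le2^\alpha H+1$.

Now send viewer group 1 to provider group 1, and split viewer group 2 equally between provider groups 1 and 2. This sustains $e_1=e_2=x$, where $x=(2^{-1-\beta}Q^\beta)^{1/\tau}$. Thus $N^{\rm stat}\ge2x$ and $R^{\rm stat}\ge Hx^\alpha$. Let $Q\to\infty$. ∎

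### A.4 Proof of Lemma 3

For a set $A$ of unassigned viewer groups, let
$$r_c(A)=\sum_{k\in S_c\cap A}\omega_{c,k},\qquad \Phi(A)=\sum_cy_c\Psi_c(r_c(A)).$$
For $k\in A$, put $a_k=\sum_{c:k\in S_c}y_c\omega_{c,k}\Psi_c'(r_c(A))\ge0$. By convexity, $\Phi(A)-\Phi(A\setminus S)\le\sum_{k\in S\cap A}a_k$ for every set $S$. The packing constraints then give
$$\sum_cy_c\big[\Phi(A)-\Phi(A\setminus S_c)\big]\le\sum_{k\in A}a_k=\sum_cy_c\,r_c(A)\Psi'_c(r_c(A)).$$

Communities disjoint from $A$ contribute zero to both sides. So if any community in the support meets $A$, one that does satisfies
$$\Phi(A)-\Phi(A\setminus S_c)\le r_c(A)\Psi'_c(r_c(A)).$$
Select it, set $T=S_c\cap A$, and remove $T$ from $A$.

Starting from $A=[K]$, this process ends within $K$ steps with $\Phi(A)=0$. Summing the last inequality over the steps proves the lemma. ∎

### A.5 Discretization and the linear programs

**Scale.** Let $h_l(x)=\sum_kv_{k,l}(x)$ and $h=\max_lh_l$. If $h(1)=0$, then $P\equiv0$, and both objectives vanish by Lemmas 1 and 2.

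Otherwise $h(x)/x$ decreases strictly from $\infty$ to $0$. Let $E$ be the largest integer power of two with $h(E)\ge E$. The elasticity bound gives $|\log_2E|\le1+|\log_2h(1)|/\tau$, so doubling or halving finds $E$ in polynomial time. Sending everyone to a group $l$ with $h_l(E)\ge E$ shows that $N^{\rm dyn}\ge E$.

**Truncation.** For $x\ge2E$,
$$v_{k,l}(x)\le v_{k,l}(2E)\Big(\frac{x}{2E}\Big)^\rho\le v_{k,l}(2E)\Big(1+\rho\,\frac{x-2E}{2E}\Big).$$
Put $e'_l=\min\{e_l,2E\}$. Since $h_l(2E)\le2E$, summing over $k$ yields
$$P(e)\le P(e')+\rho(|e|-|e'|)\le2LE+\rho|e|.\tag{6}$$
In particular, $|e|\le P(e)$ implies $|e|\le2LE/\tau$.

**Grid.** For $\delta\in(0,1]$, the grid consists of the numbers $E(1+\delta)^i$, $i\in\mathbb Z$, from the largest one at most $\delta E/L$ to the smallest one at least $2LE/\tau$. It has polynomial size and contains $E$. Rounding $e\in[0,2LE/\tau]^L$ up to the grid gives $\hat e\ge e$ with
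$$|\hat e|\le(1+\delta)|e|+\delta E.\tag{7}$$
Grouping viewers by their favorites under $\hat e$ gives *the packing of $\hat e$*. It has unit weights, total population $P(\hat e)$, total welfare $U(\hat e)$, and total exposure at most $|\hat e|$.

**Solving the programs.** Each of our programs depends on a packing only through $\sum y_cn_c$, $\sum y_cu_c$, and $\sum y_cx_c$, and lowering the last sum never hurts. Each has the following compact form. For every allowed pair $j=(l,x)$, use variables $0\le X_{k,j}\le Y_j$ with $\sum_jX_{k,j}\le1$. The three sums become $\sum X_{k,j}v_{k,l}(x)$, $\sum X_{k,j}u_{k,l}(x)$, and $\sum Y_jx$.

A packing gives such a solution by summing its weights. Conversely, give $(l,x,S)$ a weight equal to the length of
$$\big\{z>0:\{k:X_{k,j}>z\}=S\big\}.$$
This is a packing with at most $K$ communities per pair. It has the same population and welfare, and no more exposure.

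### A.6 Proof of Theorem 1

Solve (3) on the grid with $\delta=\epsilon/2$, and let $y$ be an optimal packing.

**Upper bound.** Given $e$, truncate it to $e'$ and round $e'$ up to $\hat e$. The packing of $\hat e$ shows that $P(\hat e)\le\Lambda+\rho|\hat e|$. By (6) and (7),
$$P(e)\le\Lambda+\delta E+(\rho+\delta)|e|.$$
Lemma 2 and $E\le N^{\rm dyn}$ now give $\Lambda\ge(\tau-2\delta)N^{\rm dyn}$.

**The policy.** Apply Lemma 3 with $\omega_{c,k}=v_{k,l_c}(x_c)/x_c$ and $\Psi_c=x_c\Psi$, where $\Psi$ is defined in (4). Send all of $T_i$ to $l_i:=l_{c_i}$, and send each remaining viewer group to any one provider group. Put
$$z_i=x_{c_i}\min\{r_i,r_i^{1/\tau}\}=r_i\Psi_{c_i}'(r_i).$$

We claim that $\sum_{k\in T_i}v_{k,l_i}(z_i)\ge z_i$. If $r_i\ge1$, then $z_i\ge x_{c_i}$, so the sum is at least $r_ix_{c_i}=z_i$. If $r_i<1$, the elasticity bound makes it at least $r_i^{\rho/\tau}r_ix_{c_i}=z_i$.

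The sets $T_i$ are disjoint and the curves are nondecreasing. Hence $\sum_iz_i\mathbf 1_{l_i}$ is sustainable, even when some of the $l_i$ coincide. By Lemmas 1 and 3,
$$N(\pi)\ge\sum_iz_i\ge\sum_cy_cx_c\Psi(n_c/x_c)\ge\sum_cy_c(n_c-\rho x_c)=\Lambda.\qquad∎$$

### A.7 Proof of Theorem 2

We first show how to implement an exposure vector that produces as much attention as it consumes.

**Lemma 4 (Subsidies).** *Let $\kappa=1/(4(1+\beta))$. Given $e$ with $P(e)\ge|e|$, one can construct a static policy with $R(\pi)\ge\kappa^pU(e)$.*

*Proof.* Assign each viewer group to a favorite. Let $n_l$ be the sum of $v_{k,l}(e_l)$ over the groups assigned to $l$. Call $l$ a *donor* if $n_l>e_l$, and a *recipient* otherwise. By hypothesis, the donors' total surplus $\sum(n_l-e_l)$ covers the recipients' total deficit $\sum(e_l-n_l)$. If there is no deficit, the assignment sustains $e$ and we are done.

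Otherwise, let the viewers of each donor $l$ divert the fraction
$$\phi_l=\frac{1-e_l/n_l}{2(1+\beta)}$$
of their traffic to the recipients, in proportion to the deficits. We show that this sustains exposure $e_l$ at donors and $\kappa e_l$ at recipients.

By Bernoulli's inequality, $(1-\phi_l)^{1+\beta}\ge(1+e_l/n_l)/2\ge1/2$. A donor's viewers have total population at least $(1-\phi_l)^\beta n_l$. So they give the donor at least $(n_l+e_l)/2\ge e_l$, and they divert at least $\phi_ln_l/2=\kappa(n_l-e_l)$. A recipient therefore gets at least $\kappa^\rho n_l+\kappa(e_l-n_l)\ge\kappa e_l$.

Donors' viewers retain at least half of their contribution to $U(e)$, and recipients' viewers retain at least the fraction $\kappa^p\le1/2$. ∎

Now use the grid with $\delta=\tau/4$, and put $\theta=1-\delta$.

**Step 1: Two linear programs.** Let
$$D=\max_{y\text{ packing}}\sum_cy_c(n_c-\theta x_c),$$
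attained at $y^D$. A community $(l,E,[K])$ with $h_l(E)\ge E$ shows that $D\ge\delta E$.

Define the deficit $d_c=(\theta x_c-n_c)^+$. Deleting communities preserves the packing constraints, so every packing has $\sum_cy_c(n_c-\theta x_c)^+\le D$. Consequently,
$$\sum_cy_c(\theta x_c-n_c)\le D\quad\Longrightarrow\quad\sum_cy_cd_c\le2D.\tag{8}$$

Call a pair $(l,x)$ *affordable* if $\theta x-h_l(x)\le2D$. Let $y$ maximize $\sum_cy_cu_c$ over packings that use only affordable pairs and satisfy the left side of (8). Let $Z$ be the maximum.

We claim that $Z\ge R^{\rm stat}$. Given a static $\pi$, round $e^\pi$ up to $\hat e$, which is possible by (2) and (6). By (2) and (7),
$$\theta|\hat e|\le|e^\pi|+\delta E\le P(\hat e)+D.$$
So the packing of $\hat e$ satisfies the left side of (8). Its weights are $1$, so each of its deficits is at most $2D$ and its pairs are affordable. Its welfare is $U(\hat e)\ge R(\pi)$. This proves the claim, and we may assume $Z>0$.

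**Step 2: High welfare with a small deficit.** We construct $e^{(1)}$ with
$$\theta^2|e^{(1)}|-P(e^{(1)})\le\delta D,\qquad U(e^{(1)})\ge(\delta/2)^pZ/8.\tag{9}$$
Discard from the support of $y$ all communities with $u_c\le d_cZ/(4D)$. By (8), the rest have $\sum y_cu_c\ge Z/2$. Each of them has $u_c>0$, and hence $n_c>0$.

*Case 1: some remaining $c$ has $d_c>\delta D$.* Put $d=\min\{d_c,2D\}$ and $w=\delta D/d\in[\delta/2,1]$. Take $e^{(1)}=wx_c\mathbf 1_{l_c}$. Affordability and $h_{l_c}(x_c)\ge n_c$ give $\theta x_c-h_{l_c}(x_c)\le d$. By (1),
$$\theta^2|e^{(1)}|-P(e^{(1)})\le wd=\delta D,\qquad U(e^{(1)})\ge w^p\,\frac{dZ}{4D}=w^{p-1}\frac{\delta Z}{4}.$$
These imply (9).

*Case 2: every remaining $c$ has $d_c\le\delta D$.* Apply Lemma 3 to the remaining packing with
$$\omega_{c,k}=\frac{v_{k,l_c}(x_c)}{2n_c}+\frac{u_{k,l_c}(x_c)}{2u_c},\qquad \Psi_c(r)=u_c\,(r-1+\delta/2)^+.$$
All $r_i$ are at most $1$, so the indices with $r_i>1-\delta/2$ satisfy $\sum u_{c_i}\ge\delta Z/4$. For each such index, $T_i$ carries at least the fraction $\theta$ of both $n_{c_i}$ and $u_{c_i}$.

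Take an inclusion-minimal set $I$ of these indices with $\sum_{i\in I}u_{c_i}\ge\delta Z/4$. After removing any one member, the others have total welfare below $\delta Z/4$, and hence total deficit at most $\delta D$. Thus $\sum_{i\in I}d_{c_i}\le2\delta D$.

The vector $e=\sum_{i\in I}x_{c_i}\mathbf 1_{l_{c_i}}$ therefore satisfies
$$\theta^2|e|-P(e)\le\theta\sum_{i\in I}(\theta x_{c_i}-n_{c_i})\le2\delta D,\qquad U(e)\ge\theta\delta Z/4.$$
By (1), $e^{(1)}=e/2$ satisfies (9).

**Step 3: Covering the deficit.** Form a random set $\mathcal C$ by including each community independently with probability $\delta y^D_c$. Put
$$e^{(2)}=e^{(1)}\vee\bigvee_{c\in\mathcal C}x_c\mathbf 1_{l_c}.$$
Among the communities containing a given $k$, none is selected with probability at least $\theta$, and exactly $c$ is selected with probability at least $\theta\delta y_c^D$. Hence $\mathbb E P(e^{(2)})\ge\theta\big(P(e^{(1)})+\delta\sum_cy^D_cn_c\big)$, and
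$$\mathbb E\Big[P(e^{(2)})-\theta^3\Big(|e^{(1)}|+\sum_{c\in\mathcal C}x_c\Big)\Big]\ge\theta\Big[P(e^{(1)})-\theta^2|e^{(1)}|+\delta\sum_cy^D_c(n_c-\theta^2x_c)\Big]\ge0.$$

The expected maximum of independent two-valued variables can be computed by sorting. So the method of conditional expectations finds, in polynomial time, an outcome with $P(e^{(2)})\ge\theta^3|e^{(2)}|$. Every outcome has $U(e^{(2)})\ge U(e^{(1)})$.

**Step 4: Implementation.** Let $w=(3/4)^3$. Since $(3/4)^\tau\le1-\tau/4$, we have $w^\tau\le\theta^3$. By (1),
$$P(we^{(2)})\ge w^\rho\theta^3|e^{(2)}|\ge|we^{(2)}|.$$
Lemma 4, applied to $we^{(2)}$, gives
$$R(\pi)\ge\Big(\frac{\kappa w\delta}{2}\Big)^p\frac Z8=\frac18\Big(\frac{27\,\tau}{2048(1+\beta)}\Big)^pZ.$$
Finally, $2048/27<76$. ∎

### A.8 Proof of Theorem 3

The function $n\mapsto\max_{|e|\le n}P(e)$ is positive and nondecreasing on $(0,\infty)$, with elasticity at most $\rho$. It is therefore continuous and has a unique positive fixed point $N^\circ$. By the definition of $E$ and (6), $E\le N^\circ\le2LE/\tau$. Put $U^\circ=\max_{|e|\le N^\circ}U(e)$.

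**Step 1: Smoothing at different rates.** For nonnegative sequences $x^i$ on $\{0,\dots,T-1\}$ and arbitrary rates $\eta_i$, we claim that
$$\Big\|\sum_i\mathsf S_{\eta_i}x^i\Big\|_p\le p\,\Big\|\sum_ix^i\Big\|_p.\tag{10}$$

For a finitely supported $z\ge0$, let $z^*_j=\sup_{n\ge1}\frac1n\sum_{i=1}^nz_{j+i}$. The one-sided maximal inequality of Hardy and Littlewood (1930) states that $\|z^*\|_r\le\frac r{r-1}\|z\|_r$ for $r>1$. A geometric kernel is a mixture of such uniform averages, so $\mathsf S_\eta^\top z\le z^*$ for every $\eta$. With $r=p/(p-1)$,
$$\Big\langle z,\sum_i\mathsf S_{\eta_i}x^i\Big\rangle\le\Big\langle z^*,\sum_ix^i\Big\rangle\le p\,\|z\|_r\Big\|\sum_ix^i\Big\|_p.$$
Duality gives (10).

**Step 2: An upper bound for all policies.** Use the notation of (5), and put $X_t=\max\{1,|\tilde e_t|/N^\circ\}$. By (1),
$$P(\tilde e_t)\le N^\circ X_t^\rho,\qquad U(\tilde e_t)\le U^\circ X_t^\gamma.$$

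Let $\|x\|=(\frac1T\sum_{t<T}x_t^p)^{1/p}$. Apply (10) to the providers and then to the viewers. With (5) and Jensen's inequality, this gives
$$\|X\|\le1+\frac p{N^\circ}\|(N_t)_t\|\le1+p^2\|X\|^\rho+o(1).$$
Since $\|X\|\ge1$, it follows that $\limsup_T\|X\|\le(1+p^2)^{1/\tau}$.

Next, the function $G_k(s)=\int_0^s\bar\lambda_k$ is convex, so
$$\nu_{j,k}s_{t,k}\le\big[\nu_{j,k}s_{j,k}-G_k(s_{j,k})\big]+G_k(s_{t,k}).$$
Both terms on the right are nonnegative. Summing against the kernel of $\mathsf S_{\eta_k}$, whose row and column sums are at most $1$, yields
$$\sum_{t<T}(\mathsf S_{\eta_k}\nu_{\cdot,k})_t\,s_{t,k}\le\sum_{t<T}\nu_{t,k}s_{t,k}.$$
By (5) and $\gamma\le p$, the average welfare is thus at most $U^\circ\|X\|^\gamma+o(1)$. Hence
$$R^{\rm dyn}\le(1+p^2)^{\gamma/\tau}U^\circ.\tag{11}$$

**Step 3: A policy for each exposure vector.** Given $e$, show each viewer group a favorite with probability $1-\phi$, and otherwise draw from $e/|e|$. Put
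$$w=\min\{1,\ \phi(1-\phi)^\beta P(e)/|e|\}^{1/\tau}.$$
Then $F_\pi(we)\ge\phi(1-\phi)^\beta w^\rho P(e)\,e/|e|\ge we$. By Lemma 1,
$$R(\pi)\ge(1-\phi)^{1+\beta}w^\gamma U(e).\tag{12}$$
If $e=0$, then (12) holds with $w=1$ and any shared distribution.

**Step 4: Choosing the vector.** Use the grid with $\delta=1$, and try every budget $B=2^iE$ in $[E,12LE/\tau]$. Treat each pair $(l,x)$ with $x\le B$ as an item of cost $x$, and identify a set of items with the vector $\bigvee x\mathbf 1_l$. Both $P$ and $U$ are then monotone submodular.

For each of the two functions, repeatedly add the item with the best marginal gain per unit cost. Stop when the cost reaches $B\ln(1/\phi)$ or no item helps. By submodularity, adding an item of cost $x$ multiplies any remaining gap to the best set of cost at most $B$ by at most $1-x/B\le\exp(-x/B)$. So the result has at least $1-\phi$ times that best value, and costs at most $B(1+\ln(1/\phi))$. Let $e$ be the coordinatewise maximum of the two results.

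Some budget lies in $[3N^\circ,6N^\circ]$. By (7), it covers the rounded maximizers that define $N^\circ$ and $U^\circ$. For that budget,
$$P(e)\ge(1-\phi)N^\circ,\qquad U(e)\ge(1-\phi)U^\circ,\qquad |e|\le12(1+\ln(1/\phi))N^\circ.$$
Return the candidate with the largest right side in (12). Substituting these three bounds and using (11) proves the theorem. ∎

### A.9 Proof of Theorem 4

We use the following result.

**Coverage hardness** (Feige, 1998; Ezra et al., 2024, Proposition 3.2). *Fix $\xi\in(0,1/3]$. Given $m$ and sets $A_1,\dots,A_L\subseteq[K]$, each of size $K/m$, it is NP-hard to distinguish the following cases.*

- *YES: some $m$ of the sets partition $[K]$.*
- *NO: for every $t\ge0$, any $tm$ of the sets cover at most the fraction $1-\exp(-t)+\xi$ of $[K]$.*

The cited statement covers $t\le M$ for any constant $M>1$. For $t\ge\ln(1/\xi)$ the bound is trivial.

**The audience instance.** Set
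$$\bar\mu_l(x)=\min\{1,mx\}^{\alpha_2},\qquad q_{k,l}(\mu)=\mathbb I\{k\in A_l\}\,\mu^{\alpha_1},\qquad \bar\lambda_k(s)=s^\beta/K.$$
In the YES case, the partition sustains exposure $1/m$ at each of its sets, so $N^{\rm stat}\ge1$.

In the NO case, fix $e$, and for $w\in(0,1)$ let $t(w)=\frac1m\#\{l:me_l>w\}$. Then $\int_0^1t(w)\,dw\le|e|$. Integrating over level sets gives
$$P(e)\le\xi+\int_0^1\rho w^{-\tau}\big(1-\exp(-t(w))\big)\,dw.$$
For $a\ge1$, the maximum of $a(1-\exp(-t))-t$ over $t\ge0$ is $a-1-\ln a$. Taking $a=w^{-\tau}$,
$$P(e)-\rho|e|\le\xi+\rho\int_0^1\big(w^{-\tau}-1+\tau\ln w\big)\,dw=\xi+\tau^2.\tag{13}$$
By Lemma 2, $N^{\rm dyn}\le\tau+\xi/\tau$. Choosing $\xi\le\epsilon\tau/2$ proves the claim about approximating the value.

For the claim about returning a policy, we must test that policy efficiently. Let $z^0=(2,\dots,2)$ and $z^{j+1}=F_\pi(z^j)$. Since $|F_\pi|\le2$, this sequence is nonincreasing and stays above $e^\pi$.

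In the YES case, the promised policy has $|z^j|\ge\tau+\epsilon$ for every $j$. In the NO case, $|z^{j+1}|\le P(z^j)$ and (13) give $|z^{J+1}|\le\tau+\epsilon/2+2\rho^J$. A constant number of iterations separates the cases.

**The welfare instance.** Take $\xi=\tau^2/3$ and $H=3(2\tau^2)^{-\gamma}$. Add a viewer group $0$ and a provider group $0$, with
$$\bar\mu_0(x)=\min\{1,x\}^{\alpha_2},\qquad q_{0,0}(\mu)=(H/\xi)\mu^{\alpha_1},\qquad \bar\lambda_0(s)=\xi(\xi s/H)^\beta.$$
All other new utilities are zero. Then $v_{0,0}\le\xi$ and $u_{0,0}(x)=H\min\{1,x\}^\gamma$. Define $z^j$ as above for this instance. The original groups contribute welfare at most $1$, so for every static $\pi$ and every $j$,
$$R(\pi)\le1+H(z_0^j)^\gamma.\tag{14}$$

*NO case.* By (13), $|z^{j+1}|\le\tau^2+2\xi+|z^j|-z^j_0$. Sum this over $j=1,\dots,J$ with $J=\lceil2/\xi\rceil$. Since $z_0^j$ is nonincreasing and $|z^1|\le2$,
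$$z_0^J\le\tau^2+2\xi+2/J\le2\tau^2.$$
So at $j=J$, the right side of (14) is at most $4$.

*YES case.* Let $\phi=\tau/(2(1+\beta))$. Each original viewer group sends the fraction $1-\phi$ of its traffic to its set in the partition, and the rest to provider group $0$. Viewer group $0$ sees only provider group $0$.

Put $w=(1-\phi)^{(1+\beta)/\tau}$, which is at least $1/2$ by Bernoulli's inequality. At exposure $w/m$ on each set of the partition, the original groups have total population $(1-\phi)^\beta w^\rho=w/(1-\phi)$. This sustains those exposures together with $e_0=\phi/2$. Hence
$$R^{\rm stat}\ge H\Big(\frac{\tau}{4(1+\beta)}\Big)^\gamma.$$
Since $p=\gamma+\tau$ and $\tau^\tau>2/3$, the promised policy has welfare at least
$$2\big(8(1+\beta)\tau\big)^\tau H(2\tau^2)^\gamma\ge6\tau^\tau>4.$$

Evaluating the right side of (14) at $j=J$ therefore separates the cases. Both tests have a constant gap and use a constant number of iterations of Hölder-continuous maps, so polynomial precision suffices. ∎
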